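\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand\stitle[1]{\vspace*{.5em}\noindent{\bf #1\/}}
\newcommand{\vnorm}[1]{\left\|#1\right\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Short Proof of the Convergence of Graph Laplacians}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ting, Huang and Jordan identified the limit of the random walk graph
Laplacian for kernels of bounded variation with random, location dependent
weights and bandwidths. We give a short, self-contained proof of their
theorem. The random kernel is bracketed between two non-random ones, and a
single substitution along rays then yields the degree, drift and diffusion
terms together. The only outside tools are normal coordinates and
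Bernstein's inequality. The same proof allows remainders of order $o(h)$ in
place of $O(h^2)$ and gives a rate of convergence.
\end{abstract}

\section{Introduction}

Many methods for clustering, dimensionality reduction and semi-supervised
learning begin by joining nearby data points and forming the Laplacian of
the resulting graph. When the data lie on a manifold, such a method is
understood through the differential operator that this matrix approximates.

The first convergence results concerned smooth kernels with a single
bandwidth. \citet{BN05} treated uniform sampling, and \citet{CL06}
described the effect of the density and of degree normalization.
\citet{GK06}, \citet{S06} and \citet{HAL07} obtained uniform versions and
rates. \citet{THJ} then gave one theorem for a much larger family of graphs.
In their Theorem~3 the kernel may be discontinuous, the weights and
bandwidths may depend on the sample, and the bandwidth may have the kink
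that appears when a $k$-nearest neighbor (kNN) graph is symmetrized.

Later work supplied rates for particular constructions. \citet{BH16}
analyzed smooth variable bandwidth kernels, and \citet{CW22} and
\citet{CTW24} differentiable self-tuned kernels. \citet{CGT22} treated
undirected kNN graphs with a non-increasing kernel that is Lipschitz on its
support, and \citet{FCL22} treated kNN graphs in Euclidean domains.
\citet{GNT22} covered kernels of bounded variation with a constant
bandwidth, as well as directed kNN graphs. None of these results contains
the general theorem, for which we know only the original proof. That proof
writes the kernel as a mixture of indicators, approximates each neighborhood
by two displaced half-balls with a perturbed boundary, estimates the
moments of that region, and applies a diffusion approximation theorem.

This paper proves the general theorem without examining the shape of a
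neighborhood. Up to a remainder, the bandwidth at displacement $s$ is
$r+a(s)$, where $r$ is a constant and $a$ is positively homogeneous of
degree one. Functions of this form have two useful properties. First, they
are affine along rays, so dividing $s$ by one of them is a change of
variables with an exact Jacobian that involves no derivative of $a$. Second,
they keep their form when $r$ is changed, so the curvature and the random
remainder can both be absorbed into $r$. One integral therefore handles
everything, and the kink drops out of the drift because it is even.

The ingredients have precedents. Squeezing a random kernel between
non-random ones before applying Bernstein's inequality is an idea of
\citet{THJ}. Rescaling the integration variable by the local bandwidth is
familiar from \citet{BH16} and from the kNN analyses of \citet{CGT22} and
\citet{FCL22}, which are the closest to ours. Our contribution is to choose
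brackets for which the rescaling is exact, so that the perturbation
estimates become unnecessary.

\section{The Framework}

We record the geometric and probabilistic facts that we need, list the
assumptions, and then state and prove the theorem.

\subsection{Relevant Differential Geometry}

Let $\M$ be a smooth $m$-dimensional manifold embedded in $\R^b$, with
volume element $dy$ and tangent spaces $T_x\subset\R^b$. It may be
non-compact or have a boundary. Throughout, $S$ is a compact subset of its
interior. For $y$ near $x$ we write $s=\exp_x^{-1}(y)\in T_x$ for the normal
coordinates of $y$. If $p,f\in C^2(\M)$, then uniformly over $x\in S$ as
$\vnorm{y-x}\to0$,
\begin{align}
\vnorm{y-x}\le\vnorm{s}
  &=\vnorm{y-x}\big(1+O(\vnorm{y-x}^2)\big), \label{eq:dist}\\
p(y)\,dy&=\big(p(x)+\nabla p(x)^Ts+O(\vnorm{s}^2)\big)\,ds, \label{eq:vol}\\
f(y)-f(x)&=\nabla f(x)^Ts+\tfrac12 s^T\nabla^2f(x)\,s+o(\vnorm{s}^2).
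\label{eq:taylor}
\end{align}
The last remainder is $O(\vnorm{s}^3)$ if $f\in C^3(\M)$. The trace of the
Hessian $\nabla^2 f$ is $\Delta_\M f$, where $\Delta_\M$ is the
Laplace-Beltrami operator. These facts are standard, and the appendix
recalls why they hold.

\subsection{Local Averages}

Let $x_1,x_2,\dots$ be i.i.d.\ with a positive density $p\in C^2(\M)$. For
bandwidth scalings $h=h_n\to0$, put
\[
\eta_n=\sqrt{\frac{\log n}{nh_n^m}}.
\]

\begin{lemma}[Local averages]\label{lem:avg}
Suppose $\eta_n\to0$. Let $g_n:S\times\M\to[0,B]$ be non-random measurable
functions with $g_n(x,y)=0$ for $\vnorm{y-x}\ge Rh$. With probability 1,
for all large $n$ and all $i\le n$ with $x_i\in S$,
\[
\bigg|\frac1{nh^m}\sum_{j=1}^n g_n(x_i,x_j)
-\frac1{h^m}\int g_n(x_i,y)\,p(y)\,dy\bigg|\le\lambda\eta_n,
\]
where $\lambda$ depends only on $B$, $R$, $S$, $\M$ and $p$.
\end{lemma}

\begin{proof}
Bernstein's inequality \citep[Chapter~2]{BLM13} states that if
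$Y_j\in[0,B]$ are independent and their variances sum to at most $\nu$, then
\[
\Pr\Big(\Big|\sum_j(Y_j-\E Y_j)\Big|>t\Big)
\le2\exp\Big(-\frac{t^2}{2\nu+2Bt/3}\Big).
\]
Condition on $x_i\in S$ and take $Y_j=g_n(x_i,x_j)$ for $j\ne i$. By
\eqref{eq:dist} and \eqref{eq:vol} we may take $\nu=cnh^m$ for a constant
$c$. Let $t=3\sqrt{\nu\log n}=3\sqrt c\,nh^m\eta_n$. Since $t=o(\nu)$, the
bound is eventually below $2n^{-3}$. Sum over $i$ and apply Borel-Cantelli.
The omitted term $j=i$ adds an error of at most $B/(nh^m)=o(\eta_n)$.
\end{proof}

\subsection{Assumptions}\label{sec:assumptions}

We use the standard assumptions of \citet{THJ} in the following form.
Section~\ref{sec:reading} compares the two formulations.

\stitle{Manifold assumptions.}
The manifold and the sample are as above. A \emph{test function} is an
$f\in C^2(\M)$ with compact support in the interior of $\M$. If $\M$ is
compact without boundary, every $f\in C^2(\M)$ is a test function.

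\stitle{Generalized kernel.}
The edge weights are $W_{ij}=K_n(x_i,x_j)$, where
\[
K_n(x,y)=w_x^{(n)}(y)\,
K_0\bigg(\frac{\vnorm{y-x}}{h_n\,r_x^{(n)}(y)}\bigg).
\]
The weights $w^{(n)}_x(y)\ge0$ and bandwidths $r^{(n)}_x(y)>0$ need not be
symmetric and may depend on the whole sample. With $D$ the diagonal matrix of
row sums of $W$, the random walk Laplacian is $L^{(n)}_{rw}=I-D^{-1}W$. A
vertex of degree zero is given a zero row.

\stitle{Kernel assumptions.}
The base kernel $K_0:[0,\infty)\to[0,\infty)$ has bounded variation,
vanishes outside $[0,T]$, and is not zero almost everywhere. Put
\[
\kappa_0=\int_{\R^m}K_0(\vnorm v)\,dv,\qquad
\kappa_2=\frac1m\int_{\R^m}K_0(\vnorm v)\vnorm v^2dv.
\]

The local behavior of the weights and bandwidths is described by scalars
$r(x),w(x),\alpha(x)$ and vectors $\dot r(x),\dot w(x),u(x)\in T_x$. These
are non-random, measurable and bounded, and $r,w$ are bounded below by a
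positive constant. Write
\[
a_x(s)=\dot r(x)^Ts+\alpha(x)\,|u(x)^Ts|.
\]
We assume there are a constant $R>T\sup r$ and a non-random sequence
$\epsilon_n=o(h_n)$ with the following property. For each $S$, with
probability 1, for all large $n$ and all $x,y\in\{x_1,\dots,x_n\}$ with
$x\in S$, we have $K_n(x,y)=0$ if $\vnorm{y-x}\ge Rh_n$, and otherwise
\begin{equation}\label{eq:exp}
\begin{split}
|r^{(n)}_x(y)-r(x)-a_x(s)|&\le\epsilon_n,\\
|w^{(n)}_x(y)-w(x)-\dot w(x)^Ts|&\le\epsilon_n.
\end{split}
\end{equation}

In the notation of \citet{THJ}, our $r,\dot r,w,\dot w$ are $r_x(x)$,
$\dot r_x(x)$, $w_x(x)$, $\nabla w_x(x)$. Their remainders are $O(h_n^2)$,
so $\epsilon_n=h_n^{3/2}$ covers their setting even when the implied
constants are random.

\subsection{Main Theorem}

\begin{theorem}[Ting, Huang and Jordan]\label{thm:main}
Under the assumptions above, let $h_n\to0$ and
$nh_n^{m+2}/\log n\to\infty$. Put $c_n=Z_{K_0,m}/h_n^2$ with
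$Z_{K_0,m}=\kappa_0/\kappa_2$. Let
$A=\frac12r^2\Delta_\M+\mu^T\nabla$ be the generator whose drift and
diffusion terms in normal coordinates are
\[
\mu=r^2\Big(\frac{\nabla p}{p}+\frac{\dot w}{w}+(m+2)\frac{\dot r}{r}\Big),
\qquad \sigma\sigma^T=r^2I.
\]
Then with probability 1, for every test function $f$,
\[
\max_{i\le n}\big|-c_nL^{(n)}_{rw}f(x_i)-Af(x_i)\big|\to0.
\]
If also $f\in C^3(\M)$, the maximum is
$O\big(h_n+(\eta_n+\epsilon_n)/h_n\big)$.
\end{theorem}

\begin{proof}
The condition on $h=h_n$ says that $\eta_n=o(h)$. Hence
\[
\delta:=h^2+\eta_n+\epsilon_n=o(h).
\]
Fix $S$. All estimates below hold almost surely for large $n$, uniformly
over sample points $x\in S$. We suppress $x$ in the coefficients and put
$\beta=\nabla p/p+\dot w/w$. Sums run over the $j\le n$ with
$\vnorm{x_j-x}<Rh$, and $s_j$ denotes the normal coordinates of $x_j$.

The theorem will follow from one formula. Let $\phi:\R^b\to\R$ be continuous
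and positively homogeneous of degree $\ell\in\{0,1,2\}$. We claim that
\begin{multline}\label{eq:moment}
\frac1{nh^m}\sum_jK_n(x,x_j)\,\phi(s_j/h)\\
=pw\,r^{m+\ell}\int_{T_x}K_0(\vnorm v)\,\phi(v)
\big[1+hr\beta^Tv+h(m+\ell+1)\,a(v)\big]dv+O(\delta).
\end{multline}

\stitle{Bracketing.}
The sum and the integral are linear in $\phi$ and in $K_0$. Split $\phi$
into its positive and negative parts, and write $K_0=V-(V-K_0)$, where
$V(t)$ is the variation of $K_0$ on $[t,\infty)$. In proving
\eqref{eq:moment} we may thus assume that $\phi\ge0$ and that $K_0$ is
non-negative, non-increasing and zero beyond $T$.

By \eqref{eq:dist} and \eqref{eq:exp}, the argument of $K_0$ in $K_n(x,y)$
equals $\vnorm s/[h(r+a(s)+e)]$ for some $e$ with $|e|\le C\delta$, where
$C$ is a non-random constant. So each term of the sum satisfies
$K^-\le K_n\le K^+$, where
\[
K^\pm(x,y)=(w\pm\delta+\dot w^Ts)\,
K_0\bigg(\frac{\vnorm s}{h\,(r\pm C\delta+a(s))}\bigg)
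\]
for $\vnorm{y-x}<Rh$, and $K^\pm=0$ otherwise. These kernels are non-random.
By Lemma~\ref{lem:avg}, the left side of \eqref{eq:moment} lies, up to
$O(\eta_n)$, between the two integrals
\[
J^\pm=\frac1{h^m}\int K^\pm(x,y)\,\phi(s/h)\,p(y)\,dy.
\]
Shifting $r$ and $w$ by $O(\delta)$ changes the right side of
\eqref{eq:moment} by $O(\delta)$. It therefore suffices to show that
$J^\pm$ equals that right side when $r\pm C\delta$ and $w\pm\delta$ are
renamed $r$ and $w$.

\stitle{Substitution.}
Put
\[
\rho=r+a(s),\qquad v=\frac{s}{h\rho}.
\]
On a ray $s=t\theta$ with $\vnorm\theta=1$ we have $v=\tau\theta$, where
\[
\tau=\frac{t}{h\,(r+t\,a(\theta))},\qquad
\frac{d\tau}{dt}=\frac{r}{h\rho^2}>0.
\]
Since $R>T\sup r$ and $\rho=r+O(h)$, the variable $\tau$ passes $T$ before
$t$ reaches $Rh$. As $\vnorm{y-x}\le t$, the cutoff in $K^\pm$ removes no
part of the ball $\vnorm v\le T$. From $t=h\rho\tau$ we get
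$t^{m-1}dt=h^m\rho^{m+1}r^{-1}\tau^{m-1}d\tau$, which in polar coordinates
is the identity
\begin{equation}\label{eq:jac}
ds=h^m\,\frac{\rho^{m+1}}{r}\,dv.
\end{equation}
Also $\phi(s/h)=\rho^\ell\phi(v)$. With \eqref{eq:vol}, this gives
\[
J^\pm=\int_{T_x}K_0(\vnorm v)\,\phi(v)\,\frac{\rho^{m+\ell+1}}{r}\;
pw\,\big(1+\beta^Ts+O(h^2)\big)\,dv.
\]
For $\vnorm v\le T$ we have
\[
s=h\rho v=hrv+O(h^2),\qquad
\rho=r+h\rho\,a(v)=r\big(1+h\,a(v)\big)+O(h^2).
\]
Inserting these and multiplying out proves \eqref{eq:moment}.

\stitle{Drift and diffusion.}
Return to the original $K_0$, $r$ and $w$. Let $M_0,M_1,M_2$ be the left
side of \eqref{eq:moment} for $\phi(v)=1$, $v$, $vv^T$, taken entry by
entry. Against $K_0(\vnorm v)\,dv$, the matrix $vv^T$ integrates to
$\kappa_2I$, with $I$ the identity on $T_x$, while the odd functions $v$ and
$v\,|u^Tv|$ integrate to zero. Hence
\begin{align*}
M_0&=\kappa_0\,pw\,r^m+O(h),\\
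M_1&=h\kappa_2\,pw\,r^{m+1}\big(r\beta+(m+2)\dot r\big)+O(\delta),\\
M_2&=\kappa_2\,pw\,r^{m+2}I+O(h).
\end{align*}
In particular $M_0$ is bounded away from zero. Now $-L^{(n)}_{rw}f(x)$ is
the average of $f(x_j)-f(x)$ with the non-negative weights $K_n(x,x_j)$.
Averaging \eqref{eq:taylor} gives
\begin{align*}
-c_nL^{(n)}_{rw}f(x)
&=\frac{\kappa_0}{\kappa_2M_0}
\Big(\frac{\nabla f^TM_1}{h}+\frac12\tr(\nabla^2f\,M_2)\Big)+o(1)\\
&=Af(x)+O(\delta/h)+o(1),
\end{align*}
where the term $o(1)$ is $O(h)$ if $f\in C^3(\M)$.

The exceptional null set does not depend on $f$, and one null set serves for
a countable exhaustion of the interior of $\M$ by compact sets $S$. Given
$f$, choose such an $S$ containing a neighborhood of its support. Outside
$S$ we have $Af=0$. For large $n$ we also have $L^{(n)}_{rw}f=0$ there,
because edges shorter than $Rh$ cannot reach the support of $f$. Here, as
throughout, the bound $Rh_n$ on edge lengths is understood to apply to every
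edge of the graph; the restriction $x\in S$ in the assumptions serves only
to define $s$ in \eqref{eq:exp}.
\end{proof}

\section{Application to Specific Graph Constructions}

We check the assumptions for the usual graphs. In this section $\M$ is
compact without boundary and $w^{(n)}_x=1$. Nothing here is needed for the
proof above.

\subsection{$r$-Neighborhood and Kernel Graphs}

A constant bandwidth corresponds to $r=1$, $a=0$ and $\epsilon_n=0$. For
every admissible $K_0$ the limit is
$\frac12\Delta_\M+p^{-1}\nabla p^T\nabla$.

\subsection{$k$-Nearest Neighbor and Self-Tuning Graphs}

Let $V_m$ be the volume of the unit ball in $\R^m$, and put
$h_n=(k_n/(nV_m))^{1/m}$. The conditions on $h_n$ become
\[
\frac{k_n}{n}\to0,\qquad\frac{k_n^{1+2/m}}{n^{2/m}\log n}\to\infty.
\]
Let $h_n\hat\gamma(x_i)$ be the distance from $x_i$ to its $k_n$th nearest
neighbor, and let $\gamma=p^{-1/m}$. Lemma~\ref{lem:knn} below and Taylor's
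theorem for $\gamma$ give \eqref{eq:exp} with $r=\gamma$,
$\epsilon_n=O(h_n^2+\eta_n)$ and the following functions $a$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
Graph & $r^{(n)}_x(y)$ & $a(s)$\\ \hline
directed & $\hat\gamma(x)$ & $0$\\
undirected & $\max\{\hat\gamma(x),\hat\gamma(y)\}$
  & $\frac12\nabla\gamma^Ts+\frac12|\nabla\gamma^Ts|$\\
mutual & $\min\{\hat\gamma(x),\hat\gamma(y)\}$
  & $\frac12\nabla\gamma^Ts-\frac12|\nabla\gamma^Ts|$\\
self-tuning & $\sqrt{\hat\gamma(x)\hat\gamma(y)}$
  & $\frac12\nabla\gamma^Ts$
\end{tabular}
\end{center}
The last row is the bandwidth of \citet{ZP04}, used here with a compactly
supported kernel. All four bandwidths are eventually bounded, so edges have
length $O(h_n)$. Since $\nabla\gamma/\gamma=-\nabla p/(mp)$,
Theorem~\ref{thm:main} gives the limit
\[
\frac1{2p^{2/m}}\Big(\Delta_\M+q\,\frac{\nabla p^T}{p}\nabla\Big),
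\]
with $q=2$ for the directed graph and $q=1-2/m$ for the other three.

\subsection{Conditions for kNN Convergence}

\begin{lemma}\label{lem:knn}
There is a constant $C$ such that, with probability 1, for all large $n$,
$\max_{i\le n}|\hat\gamma(x_i)-\gamma(x_i)|\le C(h_n^2+\eta_n)$.
\end{lemma}

\begin{proof}
For a non-random sequence $t=t_n\in[-\frac12,\frac12]$, let $N_t(x_i)$ count
the other sample points within distance $h\gamma(x_i)(1+t)$ of $x_i$. By
\eqref{eq:dist}, this region lies between two centered balls in normal
coordinates with radii $h\gamma(x_i)(1+t)(1+O(h^2))$. The linear term of
\eqref{eq:vol} integrates to zero over each, so the region has probability
$V_mh^m((1+t)^m+O(h^2))$. By Lemma~\ref{lem:avg}, eventually
\[
\max_{i\le n}\big|N_t(x_i)/k_n-(1+t)^m\big|\le C_1(h^2+\eta_n),
\]
where $C_1$ does not depend on the sequence $t$. For $t=2C_1(h^2+\eta_n)$
we obtain $N_{-t}(x_i)<k_n<N_t(x_i)$. Thus
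$|\hat\gamma(x_i)/\gamma(x_i)-1|\le t$.
\end{proof}

\section{Remarks and Discussion}

\subsection{Comparison with earlier proofs}

Identity \eqref{eq:jac} does the work of Lemmas 7, 9 and 10 of \citet{THJ},
which describe the neighborhood and compute moments of exact and perturbed
balls. It also explains the coefficient $m+2$ in the drift: the Jacobian
contributes $m+1$ powers of $\rho$, and the displacement contributes one
more. The original brackets are perturbed according to the sign of a
coordinate, and comparing them takes a further appeal to Lemma 10. Ours
differ only in the constants $r$ and $w$, so random and non-random kernels
are treated at once. That the diffusion approximation theorem can be
replaced by a Taylor expansion of $f$ was already remarked in Section 5.2
of their paper.

\citet{GNT22} estimate separately the bias of a geodesic kernel, the cost of
passing to Euclidean distance, and the sampling error, for which they use
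Vapnik-Chervonenkis theory. Random kNN radii then require uniformity over a
range of bandwidths. Here the inequality $K^-\le K_n\le K^+$ handles both
the change of distance and the random bandwidth. Their results go further
in other respects, since they are uniform over all of $\M$ and allow
kernels with unbounded support. Compared with \citet{CGT22}, we use no
Lipschitz bound on the kernel and no property of kNN radii beyond
\eqref{eq:exp}, and $r$-neighborhood and kNN graphs share one proof.

\subsection{The form of the assumptions}\label{sec:reading}

Section~\ref{sec:assumptions} spells out some conditions that \citet{THJ}
use in the course of their argument. Compact support of $f$ appears in the
proof of their Theorem~2. Shrinking edge lengths and the lower bounds on $r$
and $w$ appear in the proof of their Theorem~3. Bounded first-order
coefficients are needed for their uniform error terms, as in their
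Lemma~10.

They state the expansions \eqref{eq:exp} for $\vnorm{y-x}<h_n$, but
integrate them over the whole support of the kernel. Our radius $Rh_n$
expresses this, and the expansions do have to cover the support. For
example, sample uniformly from the unit circle, let $K_0$ be the indicator
of $[0,2]$, and take $r^{(n)}_x=1$ and
$w^{(n)}_x(y)=1+\sqrt h\,\mathbf 1\{s>3h/2\}$, with $s$ the signed arc
length. The weights converge uniformly to 1 and equal 1 for
$\vnorm{y-x}<h$, yet the rescaled drift grows like $h^{-1/2}$.

\subsection{Convergence rates}

When $\epsilon_n=O(h_n^2+\eta_n)$, as for all the graphs of Section~3, the
error for $f\in C^3(\M)$ is
\[
O\bigg(h_n+\sqrt{\frac{\log n}{nh_n^{m+2}}}\bigg).
\]
This is $O((\log n/n)^{1/(m+4)})$ for the best choice of $h_n$, and agrees
with the rates of \citet{CGT22} and \citet{GNT22} for the graphs they
consider. The bound of Lemma~\ref{lem:knn} is $O(h_n^2)$ only when
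$nh_n^{m+4}/\log n$ is bounded away from zero. Allowing $o(h_n)$ remainders
is what lets the theorem cover kNN graphs in the whole range
$nh_n^{m+2}/\log n\to\infty$.

\section{Conclusions}

The convergence theorem of Ting, Huang and Jordan follows from the single
moment formula \eqref{eq:moment}. Monotonicity reduces that formula to a
bandwidth that is affine along rays, and for such a bandwidth it is a
one-variable substitution. Jumps in the kernel, the kink in the bandwidth
and dependence on the sample need no separate estimates.

\section{Appendix}

\subsection{Estimates in normal coordinates}

We use three textbook facts \citep[Chapters 5 and 6]{Lee18}. The map
$(x,s)\mapsto\exp_x(s)$ is smooth. The injectivity radius has a positive
lower bound on $S$. In normal coordinates the metric is the identity at the
origin and its first derivatives vanish there.

Since $\M$ is embedded and $S$ is compact, the geodesic distance from
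$x\in S$ to $y$ tends to zero uniformly as $\vnorm{y-x}\to0$. So $s$ is
defined for all sufficiently close pairs. A unit speed geodesic $c$ starting
at $x$ satisfies
\[
c(t)-x=t\,c'(0)+\tfrac12t^2c''(0)+O(t^3),\qquad c''(0)\perp c'(0),
\]
and hence $\vnorm{c(t)-x}^2=t^2+O(t^4)$. As a chord is no longer than its
arc, this proves \eqref{eq:dist}. The third fact gives
$dy=(1+O(\vnorm s^2))\,ds$. Taylor's theorem for $p\circ\exp_x$ and
$f\circ\exp_x$ then gives \eqref{eq:vol} and \eqref{eq:taylor}. The
remainders are uniform because the derivatives involved are continuous in
$(x,s)$, and so are bounded and uniformly continuous on compact sets.

\end{document}
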